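# ON THE STRUCTURE OF RELAXED OPTIMAL SHAPES WITH A VOLUME COST

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the solutions of the relaxed shape optimization problem

$$\min_\mu\Big\{\int_{A_\mu}j(x,u_\mu)\,dx\ :\ |A_\mu|\le M,\ \ -\Delta u_\mu+\mu u_\mu=f\ \text{ in }\Omega\Big\}.$$

Here $\Omega\subseteq\mathbf R^n$, $n\ge2$, is bounded and open, $f$ lies between two positive constants, $j$ is $C^{1,1}$ in the state, and volume has a positive price. No monotonicity or concavity of $j$ is assumed. We prove that every optimal measure is a classical open set near each point of $\Omega$ where the complement of $A_\mu$ has positive upper density. The zeros of the state near which the solution is not classical form a set of dimension at most $n-2$, which is empty if $n\ge5$. For $n=2,3,4$ the dimension $n-2$ is attained, with an integrand that is measurable in $x$.

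## 0. Introduction

The shape optimization problem

$$\min\Big\{\int_A j(x,u_A)\,dx\ :\ A\text{ open}\subseteq\Omega,\ |A|\le M,\ -\Delta u_A=f\text{ in }A,\ u_A\in H^1_0(A)\Big\}$$

often has no solution, because minimizing sequences develop many small holes. Its relaxation was computed by Buttazzo, Dal Maso, Garroni and Malusa ([5], Theorem 3.1). When $j(x,0)\ge0$ it reads

$$\min\Big\{\overline J(\mu)=\int_{A_\mu}j(x,u_\mu)\,dx\ :\ \mu\in\mathcal M_0(\Omega),\ |A_\mu|\le M\Big\}.\tag{0.1}$$

Here $\mathcal M_0(\Omega)$ is the class of capacitary measures, $u_\mu\in H^1_0(\Omega)$ solves $-\Delta u_\mu+\mu u_\mu=f$, and $A_\mu=\{u_\mu>0\}$ for the data $f$ considered below.

A relaxed shape has three phases: the *void* $\Omega\setminus A_\mu$, the *solid* part of $A_\mu$, where $\mu$ vanishes, and the *perforated* part, which carries the restriction of $\mu$ to $A_\mu$. Example 3.11 of [5] shows that every measure is optimal for some integrand. In that example, however, $j(x,0)\le0$ on $A_\mu$, so the occupied volume costs nothing. This suggests the following question.

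*When volume has a positive price, can the perforated phase reach the void? In other words, can an optimal shape fade out by becoming more and more perforated?*

Under hypotheses (H1)–(H3) of Section 1 we obtain the following answer for every solution $\mu$ of (0.1).

- In every dimension, $\mu$ is a classical open set near each point of $\Omega$ where the void has positive upper density. The exceptional set $\Sigma$ of zeros of $u_\mu$ outside this classical region has dimension at most $n-2$ (Theorems 3.1 and 4.1).
- If $n\ge5$, then $\Sigma=\emptyset$. Moreover, on the perforated phase $u_\mu$ is bounded below by a positive constant depending only on the data (Theorem 2.1).
- If $n\le4$, there are integrands, measurable in $x$, for which this lower bound fails and $\Sigma$ contains an $(n-2)$-dimensional disc (Counterexample 5.3).

Thus the bound on $\Sigma$ is optimal in every dimension. If there is no volume constraint and $j(\cdot,0)$ is Hölder continuous and bounded away from zero, we deduce that the essential boundary of $A_\mu$ in $\Omega$ is of class $C^{1,\alpha}$ outside a set of codimension at least five (Theorem 4.1). We make no regularity claim on $\partial\Omega$ or inside the perforated phase. In particular, we do not claim that the whole of $A_\mu$ is open.

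First order conditions for optimal measures, without a volume term, were found in [4] and [9]. The regularity results known to us with a volume term concern optimal sets rather than measures. For $j(x,s)=-g(x)s+Q(x)$, openness is proved in [7] when $g\ge cf$. Smoothness up to codimension five is proved in [6] for $C^2$ data with $f$ and $g$ comparable. For a linear cost of changing sign, quasi open solutions are obtained in [8].

In [6] and [7] the adjoint state $q$ dominates a multiple of the state $u$ by the maximum principle. In our problem $q$ vanishes on the perforated phase while $u$ does not. The main task is therefore to derive the inequality $q\ge cu$ near the void from minimality.

Opening a small hole perturbs the state by a Newtonian potential, and a nonlinear cost sees the square of its $L^2$ norm. For $n\ge5$ this is a local effect, and a De Giorgi iteration suffices. For $n\le4$ it is not. We then use a different competitor, which collects the perforations of a ball into one hole and leaves the state unchanged outside the ball.

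Two ideas come from earlier work. Deducing a boundary comparison from a Hardy inequality goes back to [12]. Combining the Friedland–Hayman inequality with a density estimate, to obtain connectedness and a boundary Harnack principle, goes back to [1] (see also [15]).

The sections contain the following material:

– Section 1: hypotheses, optimality conditions, and a decay estimate for subharmonic functions;

– Section 2: a criterion for the absence of perforations, which settles the case $n\ge5$;

– Section 3: the main theorem, on the exceptional set;

– Section 4: regularity in the classical region;

– Section 5: examples.

## 1. Preliminaries

Let $\Omega\subseteq\mathbf R^n$, $n\ge2$, be bounded and open, and let $0<M\le|\Omega|$. We assume:

(H1) $f\in L^\infty(\Omega)$ and $f\ge f_0>0$.

(H2) $j$ is a Carathéodory function of class $C^1$ in $s$. The derivative $j_s(x,\cdot)$ is Lipschitz uniformly in $x$. The functions $Q=j(\cdot,0)$ and $j_s(\cdot,0)$ are bounded, and $Q\ge0$.

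(H3) For some $\kappa>0$, either $Q\ge\kappa$, or the minimum value $I(M)$ of (0.1) satisfies $I(M')\ge I(M)+\kappa(M-M')$ for $0\le M'\le M$.

The letters $c$, $C$ denote positive constants which, unless otherwise stated, depend only on these data. For capacity, quasi open sets and the class $\mathcal M_0(\Omega)$ we follow [5]. In particular, $\mu_D(B)$ equals $0$ if $B\setminus D$ has capacity zero, and $+\infty$ otherwise.

For a measure $\mu$ vanishing on sets of capacity zero we put

$$X_\mu=H^1_0(\Omega)\cap L^2_\mu(\Omega),\qquad \mathcal E_\mu(v,w)=\int Dv\cdot Dw\,dx+\int vw\,d\mu,\qquad \mathcal E_\mu(v)=\mathcal E_\mu(v,v).$$

For bounded $h$ we denote by $R_\mu h$ the function $p\in X_\mu$ such that $\mathcal E_\mu(p,\psi)=\int h\psi\,dx$ for all $\psi\in X_\mu$. We use the following standard facts ([9], [10], and [5], Section 1).

- $R_\mu h$ is increasing in $h$, and decreasing in $\mu$ if $h\ge0$.
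- If $\mu\in\mathcal M_0(\Omega)$, then $\mu(B)=+\infty$ whenever $B\setminus A_\mu$ has positive capacity. Hence the elements of $X_\mu$ vanish q.e. outside $A_\mu$.
- The map $\mu\mapsto R_\mu f$ is a bijection of $\mathcal M_0(\Omega)$ onto the convex, uniformly bounded set
$$\mathcal K=\{v\in H^1_0(\Omega):\ v\ge0,\ \Delta v+f\ge0\}.$$

Testing with $\varphi\min\{p^+/\varepsilon,1\}$, where $\varphi\ge0$ is smooth, and letting $\varepsilon\to0$, one obtains Kato's inequality

$$\Delta p^++h1_{\{p>0\}}\ge0\qquad\text{for }p=R_\mu h.\tag{1.1}$$

We shall use the same test functions locally, and refer to this as the argument of (1.1).

In Sections 1–4, $\mu$ is a fixed solution of (0.1), and

$$\mathcal E=\mathcal E_\mu,\qquad u=R_\mu f,\qquad \nu=\Delta u+f,\qquad g=-j_s(x,u),\qquad q=R_\mu g.$$

We define $u$ at every point as the limit of its averages. It is then upper semicontinuous, and $A=\{u>0\}$ is a representative of $A_\mu$. By comparison, $|q|\le C_0u$ for a constant $C_0$.

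**Lemma 1.1.** *For every $v\in\mathcal K$,*

$$\int_{A\setminus\{v>0\}}Q_-\,dx\le\int_{\{v>0\}\setminus A}Q_+\,dx+\int g(u-v)\,dx+C\|u-v\|_2^2,\tag{1.2}$$

*with $Q_-=\kappa$ and $Q_+=C$. If $M=|\Omega|$, one may also take $Q_\pm=Q$.*

*Proof.* Regard $\overline J$ as a function of the state, and put $V=|\{v>0\}|$. We claim that

$$\overline J(u)\le\overline J(v)+C(V-M)^+.\tag{1.3}$$

If $V>M$, let $s>0$ be the least number with $|\{v>s\}|\le M$. Then $|\{0<v<s\}|\le V-M$. Since $v\in\mathcal K$, we also have $\int_{\{v<s\}}|Dv|^2dx\le s\int f\,dx$. The isoperimetric inequality and the coarea formula give

$$cs\le\int_{\{0<v<s\}}|Dv|\,dx\le C(V-M)^{1/2}s^{1/2}.$$

Thus $s\le C(V-M)$. Comparison with the admissible state $(v-s)^+\in\mathcal K$ proves (1.3).

If $Q\ge\kappa$, or if $M=|\Omega|$ and $Q_\pm=Q$, Taylor's formula now gives (1.2).

In the second case of (H3) we claim that

$$\overline J(u)+\kappa|A\setminus\{v>0\}|\le\overline J(v)+C|\{v>0\}\setminus A|.$$

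For $V\le M$ this follows from $\overline J(v)\ge I(V)$. For $V>M$ it follows from (1.3), because then $|A\setminus\{v>0\}|\le|\{v>0\}\setminus A|$. Taylor's formula again concludes the proof. □

The next lemma is the optimality condition of [4], which the volume term does not affect.

**Lemma 1.2.** *We have $q\ge0$, and $q=0$ $\mu$-a.e. Moreover $\nu_q=\Delta q+g1_A$ is a nonnegative measure, and $\int u\,d\nu_q=0$.*

*Proof.* Let $\varphi\ge0$ be bounded. The measures $\mu+\varepsilon\varphi\,dx$ and $(1-\varepsilon)\mu$ have the same space $X_\mu$. Their states $v$ therefore have positivity set $A$, and they satisfy $\mathcal E(u-v)=O(\varepsilon^2)$.

The integral $\int g(u-v)\,dx=\mathcal E(q,u-v)$ equals $\varepsilon\int\varphi qv\,dx$ in the first case and $-\varepsilon\int qv\,d\mu$ in the second. Hence (1.2) gives $\int\varphi qu\,dx\ge0$ and $\int qu\,d\mu\le0$. This proves the first two assertions.

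Applying (1.1) to $q+\varepsilon u$ and letting $\varepsilon\to0$, we get $\nu_q\ge0$. Finally, $\int u\,d\nu_q=\int gu\,dx-\mathcal E(q,u)=0$. □

**Definition 1.3.** The *classical region* $U$ is the union of the open balls of $\Omega$ in which $q\ge tu$ for some $t>0$. The *exceptional set* is $\Sigma=\{x\in\Omega:u(x)=0\}\setminus U$.

By Lemma 1.2, $\mu(A\cap U)=0$. Hence $\mu=\mu_A$ on the subsets of $U$, and $U$ contains no perforations.

**Remark 1.4.** Let $D\subset\subset\Omega$ be quasi open, and put $\mu'=\mu(\cdot\setminus D)$, $v=R_{\mu'}f$, $\delta=v-u$. Then $v\in\mathcal K$, $\delta\ge0$, and $v=0$ q.e. outside $A\cup D$. Moreover $\mathcal E_{\mu'}(\delta,\psi)=0$ for every $\psi\in X_{\mu'}$ vanishing on $D$. By the argument of (1.1), $\delta$ is subharmonic in $\mathbf R^n\setminus\overline D$. Since $q=0$ $\mu$-a.e., we have $\int Dq\cdot D\delta\,dx=0$, and so

$$\int_Ag\delta\,dx=\int\delta\,d\nu_q=\int v\,d\nu_q.\tag{1.4}$$

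When the centre is clear, we write $B_r$ for a ball and $[w]_r$ for the mean of $w$ on $\partial B_r$. Fix $C_1\ge1$ with $2nC_1\ge\|g\|_\infty+(2C_0+1)\|f\|_\infty$. By (1.1), each of the functions $u$ and $(q-tu)^\pm$, $0\le t\le2C_0$, satisfies

$$w\ge0,\qquad\Delta w\ge-2nC_1.\tag{1.5}$$

For such a function, $[w]_r+C_1r^2$ is nondecreasing in $r$. Up to a factor depending on $s/r$, it bounds $\sup_{B_s}w$ for $s<r$.

We shall need the Carleman–Huber estimate, with the eigenvalue bound of Friedland and Hayman [13]. Let

$$F(\alpha)=2(1-\alpha)\ \text{ for }\tfrac14\le\alpha\le1,\qquad F(\alpha)=\tfrac32+\tfrac12\log\tfrac1{4\alpha}\ \text{ for }\alpha<\tfrac14 .$$

Note that $F(\alpha)\ge2(1-\alpha)$ for all $\alpha$.

**Lemma 1.5.** *Let $w$ be a bounded $H^1$ function satisfying (1.5) near $\overline B_r$. Let $\alpha(s)$ be the fraction of $\partial B_s$ on which $w>0$. Then, for $\rho\le r/4$,*

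$$[w]_\rho\le C[w]_r\exp\Big(-\int_\rho^{r/4}F(\alpha(s))\frac{ds}s\Big)+C_1r^2.$$

*Proof.* We recall the classical argument. Replacing $w$ by $(w+C_1(|x|^2-r^2))^+$, we may suppose that $w$ is subharmonic. Let $\gamma(\gamma+n-2)$, with $\gamma=\gamma(s)\ge0$, be the first Dirichlet eigenvalue of the spherical cap of relative measure $\alpha(s)$. By [13], $\gamma\ge F(\alpha)$.

Put $y=[w^2]_s^{1/2}$ and $Y=yy'+\frac{n-2}2y^2$, where primes denote derivatives in $\log s$. From $\Delta w^2\ge2|Dw|^2$ and symmetrization we get

$$Y'\ge y'^2+\gamma(\gamma+n-2)y^2\ge2\gamma Y.$$

Also $Y(r/4)\le Cy(r/2)^2\le C[w]_r^2$. If $n\ge3$, then $Y(\rho)\ge y(\rho)^2/2$, and integration gives the result. If $n=2$, then $\gamma^2\ge\gamma/2$, so $Y(s)\ge y(\rho)^2/2$ once $\int_\rho^s\gamma\,d\log s$ has reached $1$. We integrate from that radius. If there is no such radius, the estimate is trivial. □

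## 2. Absence of Perforations

In this section we show that a ball in which the state is small contains no perforations. Put $\omega(r)=r^{2/3}$ if $n\le4$, and $\omega(r)=1$ if $n\ge5$.

**Theorem 2.1.** *There exist $\varepsilon_0,r_0>0$ with the following property. If $B(x,r)\subseteq\Omega$, $r\le r_0$, and $u\le\varepsilon_0\omega(r)$ in $B(x,r)$, then $B(x,r/2)\subseteq U$.*

*In particular, if $n\ge5$, then $\{u<\varepsilon_0\}\subseteq U$. Hence $\Sigma=\emptyset$, $u\ge\varepsilon_0$ $\mu$-a.e. on $A$, and $\mu(A)<+\infty$.*

We first estimate the cost of removing a set from $A$.

**Lemma 2.2.** *Let $E\subseteq A$ be measurable. Let $\delta$ minimize $\mathcal E$ among the functions $\psi\in X_\mu$ with $\psi\ge u$ a.e. on $E$, and put $e=\mathcal E(\delta)$. Then $0\le\delta\le\sup_Eu$, and*

$$\mathcal E(\delta,\psi)\ge0\quad\text{for all }\psi\in X_\mu\text{ with }\psi\ge0\text{ a.e. on }E,\tag{2.1}$$

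$$\int_EQ_-\,dx\le\int g\delta\,dx+C\|\delta\|_2^2,\qquad \int f\delta\,dx=e.\tag{2.2}$$

*If $q\le tu$ on $E$, then $\int g\delta\,dx\le te$. Finally, $\|\delta\|_2^2\le Ce\sup_Eu$, and $\|\delta\|_2^2\le Cr^2e$ if $n\ge5$ and $E\subseteq B_r$.*

*Proof.* The bounds on $\delta$ follow by truncation, and (2.1) is the Euler inequality.

Since $\delta\wedge u$ is admissible, $\mathcal E(\delta,(\delta-u)^+)\le0\le\mathcal E(u,(\delta-u)^+)$. Thus $\delta\le u$, with equality a.e. on $E$. Taking $\psi=\pm(u-\delta)$ in (2.1) gives $e=\int f\delta\,dx$. Consequently $\|\delta\|_2^2\le Ce\sup_Eu$.

The function $v=u-\delta$ vanishes on $E$, and $\mathcal E(v,\psi)=\int f\psi\,dx$ whenever $\psi=0$ a.e. on $E$. The argument of (1.1) shows that $v\in\mathcal K$, and (1.2) gives the inequality in (2.2). If $q\le tu$ on $E$, the choice $\psi=tu-q$ in (2.1) gives $\int g\delta\,dx\le te$.

Let $n\ge5$ and $E\subseteq B_r$. Sobolev's inequality gives $\int_{B_{3r}}\delta^2dx\le Cr^2e$. By (2.1) and the argument of (1.1), $\delta$ is subharmonic in $\mathbf R^n\setminus\overline B_r$. Hence $\delta^2\le Cr^{2-n}e$ on $\partial B_{2r}$, and by the maximum principle

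$$\delta^2\le Cr^{2-n}e\,(r/|x|)^{2n-4}\quad\text{outside }B_{2r}.$$

As $2n-4>n$, integration gives the last estimate. □

**Lemma 2.3.** *Let $p=R_\mu h$ with $h$ bounded, let $B_r\subseteq\Omega$, and let $H>0$. Suppose that $|E|\le H\mathcal E(\psi)$ whenever $E\subseteq B_r\cap\{p>0\}$, $\psi\in X_\mu$, and $\psi\ge u$ a.e. on $E$. Then $p\le\ell u$ in $B_{r/2}$, where*

$$\ell=K\sqrt H\Big(\frac1r\sup_{B_r}p^++r\|h\|_\infty\Big)$$

*and $K\ge1$ depends only on $n$.*

*Proof.* We use De Giorgi's iteration, and may assume $\ell>0$. Let $r_i=(1+2^{-i})r/2$ and $z_i=(p-(1-2^{-i})\ell u)^+$. Let $\zeta_i$ be a cut-off function between $B_{r_{i+1}}$ and $B_{r_i}$. Put

$$v_i=\frac{|B_{r_i}\cap\{z_i>0\}|}{r^n},\qquad y_i=\frac H{\ell^2r^{n+2}}\int_{B_{r_i}}z_i^2\,dx,\qquad e_i=\frac H{\ell^2r^n}\mathcal E(\zeta_iz_i).$$

Testing the equations with $\zeta_i^2z_i$ and using $f\ge0$, we get $\mathcal E(\zeta_iz_i)\le\int(z_i^2|D\zeta_i|^2+h\zeta_i^2z_i)\,dx$. Hence

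$$e_i\le C4^iy_i+\sqrt{y_iv_i}.$$

On $B_{r_{i+1}}\cap\{z_{i+1}>0\}$ we have $2^{i+1}\ell^{-1}\zeta_iz_i\ge u$. The hypothesis therefore gives $v_{i+1}\le4^{i+1}e_i$. The Faber–Krahn inequality gives $y_{i+1}\le Cv_i^{2/n}e_i$. Since $v_i\le C$, we obtain

$$e_0\le C/K,\qquad e_1\le Ce_0,\qquad e_{i+1}\le C8^ie_{i-1}^{1/n}e_i\quad(i\ge1),$$

with $C=C(n)$. Choose $\eta=\eta(n)$ small and then $K$ large. Induction yields $e_i\le\eta8^{-ni}$. Therefore $v_i\to0$. □

*Proof of Theorem 2.1.* Let $\tau=r^2/\omega(r)^2$ and $t=\tau/\varepsilon_0$, where $\varepsilon_0\le1$. Take $r_0\le1$ so small that $t\le1$.

Let $p=tu-q$ and $E\subseteq B_r\cap\{p>0\}$. Lemma 2.2 gives $\|\delta\|_2^2\le C\tau e$. For $n\le4$ this holds because $\sup_Eu\le r^{2/3}=\tau$. Consequently $\kappa|E|\le Cte$, and Lemma 2.3 applies with $H=Ct$.

Since $p^+\le tu$, we obtain

$$\ell\le C\sqrt t\,\Big(\frac{t\varepsilon_0\omega(r)}r+r\Big)\le C\sqrt{\varepsilon_0}\;t\le\frac t2$$

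for small $\varepsilon_0$. Thus $q\ge tu/2$ in $B_{r/2}$.

The statements for $n\ge5$ follow from the upper semicontinuity of $u$ and from $u\in L^2_\mu(\Omega)$. □

**Remark 2.4.** Since $q\le C_0u$ and $u$ is bounded, Lemma 2.2 shows that Lemma 2.3 always applies with $H=C$. Taking $p=u$, we obtain $\sup_{B(x,r)}u\ge cr$ whenever $x\in\overline A$, $B(x,r)\subseteq\Omega$ and $r\le c$.

## 3. The Exceptional Set

The following theorem is our main result.

**Theorem 3.1.** *Every point of $\Omega$ at which $\Omega\setminus A$ has positive upper density belongs to $U$. At every point of $\Sigma$ we have $[u]_{r/2}/[u]_r\to1$ as $r\to0$. The Hausdorff dimension of $\Sigma$ is at most $n-2$.*

In the lemmas below we assume that $0\in\Sigma$, so that $n\le4$. All balls are centred at $0$ and all radii are small. We put

$$a(r)=[u]_r+C_1r^2,\quad b(r)=[q]_r+C_1r^2,\quad\Psi(r)=\frac{a(r)b(r)}{r^2},\quad\vartheta(r)=\frac{|B_r\setminus A|}{|B_r|}.$$

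The functions $a$ and $b$ are nondecreasing and tend to $0$ with $r$. By Theorem 2.1,

$$[u]_r\ge cr^{2/3}.\tag{3.1}$$

The first three lemmas use three different competitors.

**Lemma 3.2.** *We have $b(r)\le Cr$.*

*Proof.* Apply Remark 1.4 with $D=B_r$, and put $k=v(0)$. Since $-\Delta v=f$ in $B_r$, we have $k\ge[u]_r\ge r$. Harnack's inequality gives $v\ge ck$ in $B_{r/2}$.

The function $\delta$ has compact support, is subharmonic outside $\overline B_r$, and satisfies $[\delta]_r\le k$. Hence $\delta\le Ck(r/|x|)^{n-2}$ for $|x|\ge2r$. As $\delta$ is bounded,

$$\|\delta\|_2^2\le Cr^n+Ck^2r^{n-2}.$$

Use (1.2) for $u+\tau\delta\in\mathcal K$, with $\tau=r/k$. Together with (1.4) it gives

$$c\tau k\,\nu_q(B_{r/2})\le Cr^n+C\tau^2k^2r^{n-2}\le Cr^n.$$

Thus $\nu_q(B_s)\le Cs^{n-1}$ for small $s$. Since $b(r)\to0$, we conclude that $[q]_r\le C\int_0^rs^{1-n}\nu_q(B_s)\,ds+Cr^2\le Cr$. □

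The next lemma is a local version of the perimeter estimates of [3] and [7] which keeps track of the size of $q$.

**Lemma 3.3.** *For $0<\varepsilon\le1$ we have $\min\{\vartheta(r),1-\vartheta(r)\}^2\le C_\varepsilon\Psi((1+\varepsilon)r)$.*

*Proof.* Let $r'=(1+\varepsilon)r$, and let $\zeta$ be a smooth cut-off function between $B_r$ and $B_{(1+\varepsilon/2)r}$. Apply Lemma 2.2 to $E=B_r\cap\{0<u\le\sigma\}$, so that $\delta\le\sigma$. By (2.1), the equation for $q$, and Caccioppoli's inequality,

$$\int g\delta\,dx=\mathcal E(\zeta q,\delta)=\int\delta\,(\zeta g-2D\zeta\cdot Dq-q\Delta\zeta)\,dx\le C_\varepsilon\sigma r^{n-2}b(r').$$

Hence $|E|\le C_\varepsilon\sigma r^{n-2}b(r')+C\sigma^2$. Testing $\Delta u+f\ge0$ with $\zeta(u\wedge\sigma)$ gives

$$\int_E|Du|^2dx\le\sigma\int(f\zeta+|Du||D\zeta|)\,dx\le C_\varepsilon\sigma r^{n-2}a(r').$$

By the Cauchy–Schwarz inequality,

$$\limsup_{\sigma\to0}\int_{B_r}\Big|D\frac{u\wedge\sigma}\sigma\Big|\,dx\le C_\varepsilon r^{n-1}\Psi(r')^{1/2}.$$

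Since $(u\wedge\sigma)/\sigma\to1_A$, the Poincaré inequality in $L^1$ concludes the proof. □

**Lemma 3.4.** *For every $\eta\in(0,1)$ there exists $\varepsilon>0$ such that, for small $r$, the inequality $\vartheta(r)\le\varepsilon$ implies $[u]_{r/2}\ge(1-\eta)[u]_r$.*

*Proof.* Suppose that $[u]_{r/2}<(1-\eta)[u]_r$. We shall collect part of the measure $\nu$ into a single hole.

Let $G$ be the Green function of $B_r$, and let $d(x)=r-|x|$. Let $h$ solve $-\Delta h=f$ in $B_r$, with $h=u$ on $\partial B_r$. We have

$$G(x,y)\ge cr^{-n}d(x)d(y),\qquad [u]_r-[u]_{r/2}\le Cr^{1-n}\int_{B_r}d(y)\,d\nu(y).$$

Therefore

$$h-u=\int_{B_r}G(\cdot,y)\,d\nu(y)\ge c\eta[u]_r\,\frac dr.$$

It follows that, for a small constant $c'$, the function $h_1=h-c'\eta[u]_r\,r^{n-2}G(\cdot,0)$ satisfies $h_1\ge u$ in $B_r\setminus B_{r/2}$.

Define $v=h_1^+$ in $B_r$ and $v=u$ elsewhere. Clearly $\Delta v+f\ge0$ in $B_r$. Near $\partial B_r$ the function $v-u$ is nonnegative, vanishes outside $B_r$, and has Laplacian $-\nu$ inside. The argument of (1.1) gives $\Delta(v-u)\ge-\nu$ across $\partial B_r$. Hence $v\in\mathcal K$.

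By (3.1), $h\le C[u]_r$ in $B_{r/2}$. Thus $v=0$ in $B_{\lambda r}$ for some $\lambda=\lambda(\eta)>0$. Moreover $\|u-v\|_1\le C[u]_rr^n$. Now (1.2) gives

$$\kappa(\lambda^n-\vartheta(r))\le C\vartheta(r)+C[u]_r.$$

As $[u]_r\to0$, we get $\vartheta(r)\ge c\lambda^n$ for small $r$. □

We now prove a Harnack inequality for $q/u$. For $t>0$ put

$$z_t=(tu-q)^+,\qquad y_t=(q-2tu)^+.$$

Their positivity sets are disjoint subsets of $A$. Let $\alpha_t(s)$ and $\beta_t(s)$ be the fractions of $\partial B_s$ that these sets occupy, and put

$$\Gamma_t=F(\alpha_t)+F(\beta_t)-2\ \ge\ 2(1-\alpha_t-\beta_t)\ \ge\ 0.$$

**Lemma 3.5.** *There exist $\lambda\in(0,1)$ and $c_1>0$ such that $\int_{\lambda r}^r\Gamma_t(s)\,ds/s\ge c_1$ whenever $r$ is small, $t\le C_0$, and $t[u]_r\ge r^2$.*

*Proof.* It suffices to bound from below the mean of $\min\{\Gamma_t(|x|),1\}$ on $B_r$. Suppose that this mean tends to $0$ along sequences $r_i\to0$ and $t_i$.

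Rescale $B_{r_i}$ to $B_1$. Let $E_i$ and $E_i'$ be the rescaled sets $\{q<t_iu\}$ and $\{q>2t_iu\}$. Then $|B_1\setminus(E_i\cup E_i')|\to0$. Since $F(\alpha)\to+\infty$ as $\alpha\to0$, both $|E_i\cap B_{1/2}|$ and $|E_i'\cap B_{1/2}|$ stay away from $0$.

In particular $\vartheta(r_i)\to0$. By (3.1) and Caccioppoli's inequality, a subsequence of $u_i=u(r_i\,\cdot)/[u]_{r_i}$ converges weakly in $H^1_{\rm loc}(B_1)$ to a nonnegative subharmonic function $u_\infty$. By Lemma 3.4, $[u_\infty]_s=1$ for $1/2\le s<1$. Hence $u_\infty$ is harmonic and positive.

Rescale $(2u-q/t_i)^+$ and $(u-q/t_i)^+$ in the same way. The resulting functions lie between $0$ and $2u_i$. Their Laplacians are bounded below by $-Cr_i^2/(t_i[u]_{r_i})\ge-C$. They are therefore bounded in $H^1_{\rm loc}(B_1)$.

Their difference $\chi_i$ equals $u_i$ on $E_i$ and $0$ on $E_i'$. Any limit $\chi\in H^1_{\rm loc}(B_1)$ of the $\chi_i$ satisfies $\chi/u_\infty\in\{0,1\}$ a.e., and both values are taken on sets of positive measure. This is impossible for a Sobolev function on a ball. □

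**Lemma 3.6.** *As $r\to0$ we have, uniformly for $0<\rho\le r$,*

$$a(\rho)b(r)\le4a(r)b(\rho)+o(r^2).\tag{3.2}$$

*Proof.* Define

$$t(r)=\frac{[q]_r}{4[u]_r},\qquad\Theta_t(r)=\frac{[z_t]_r[y_t]_r}{tr^2},\qquad\Theta(r)=\sup\{\Theta_t(r):t>0,\ t\ge t(r)\}.$$

Note that $\Theta\le\Psi$, and that $\Theta_t=0$ for $t\ge C_0$. The function $z_t/t$ increases with $t$, and $[y_t]_r\le[q]_r\le2[y_{t(r)}]_r$. Hence

$$\Theta_t(r)\le2\Theta(r)\qquad\text{for every }t>0.\tag{3.3}$$

We claim that $\Theta(r)\to0$. Let $\rho=\theta r$, with $\theta<1/4$ to be fixed, and let $t>0$ satisfy $t(\rho)\le t\le C_0$. Both $[z_t]_\rho$ and $[y_t]_\rho$ are at most $4t[u]_\rho$. If one of them is at most $2C_1r^2$, then

$$\Theta_t(\rho)\le8C_1\theta^{-2}[u]_\rho.$$

Otherwise $t[u]_s\ge[z_t]_s\ge C_1r^2\ge s^2$ for all $s\in[\rho,r]$. Lemma 3.5 then gives $\int_\rho^{r/4}\Gamma_t\,ds/s\ge\beta\log(1/\theta)-C$, with $\beta>0$ and $C$ independent of $r$, $t$, $\theta$. Apply Lemma 1.5 to $z_t$ and $y_t$, absorb the terms $C_1r^2$, and multiply. We obtain

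$$\Theta_t(\rho)\le C\theta^\beta\,\Theta_t(r).$$

Fix $\theta$ with $C\theta^\beta\le1/4$. By (3.3), the two cases together give $\Theta(\theta r)\le\frac12\Theta(r)+o(1)$. The claim follows.

Now let $\rho\le r$ and $t=t(r)$. If $t>0$, then

$$t[u]_\rho-[q]_\rho\le[z_t]_\rho\le[z_t]_r+C_1r^2\le\frac{2tr^2\Theta(r)}{[q]_r}+C_1r^2.$$

Multiplying by $4[u]_r$, we find $[u]_\rho[q]_r\le4[u]_r[q]_\rho+o(r^2)$. This is trivial if $t=0$. Replacing the means by $a$ and $b$ changes each product by $o(r^2)$. □

*Proof of Theorem 3.1.* Let $0\in\Sigma$. We show in three steps that $\vartheta(r)\to0$.

*Step 1: $\liminf_{r\to0}\Psi(r)=0$.* Suppose not, and take $\rho=10^{-3}r$ in (3.2). Then $a(\rho)b(r)\ge\Psi(\rho)\rho^2$ is bounded below by a multiple of $r^2$, so the error term can be absorbed. Thus

$$\frac{b(10^{-3}r)}{a(10^{-3}r)}\ge\frac18\,\frac{b(r)}{a(r)}$$

for all small $r$. Iterating, we contradict the bound $b(r)/a(r)\le Cr^{1/3}$, which follows from Lemma 3.2 and (3.1).

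By Lemma 3.4 and (3.1), for every sufficiently small $\varepsilon\in(0,1/2)$ and all small $s$,

$$\vartheta(s)\le(n+1)\varepsilon\quad\Longrightarrow\quad a(s)\le2^{1/4}a(s/2).\tag{3.4}$$

Fix such an $\varepsilon$, and let $\eta>0$ be small depending on $\varepsilon$. Call a radius $\rho$ *good* if $\Psi(\rho)\le\eta$ and $\vartheta(\rho)<\varepsilon$.

*Step 2: there are arbitrarily small good radii.* By Step 1, choose a small $\rho$ with $\Psi(\rho)\le\eta/4$. Then $\Psi(\rho/2)\le\eta$. By Lemma 3.3, either $\rho/2$ is good, or $|A\cap B_{\rho/2}|\le C\sqrt\eta\,\rho^n$. In the latter case, using (3.1),

$$a(\rho/4)\le C\rho^{-n}\int_{B_{\rho/2}}u\,dx+C\rho^2\le C\sqrt\eta\,a(\rho)+C\rho^2\le\frac{a(\rho)}{16}.$$

Hence $\Psi(\rho/4)\le\eta/4$, and we can repeat the argument with $\rho/4$. By (3.1) the second alternative cannot occur forever.

*Step 3: if $\rho$ is good and small, then $\vartheta<\varepsilon$ on $[\rho,8\rho]$ and $8\rho$ is good.* Suppose that $\vartheta\le\varepsilon$ on $[\rho,s]$ for some $s\le8\rho$, and put $s'=(1+\varepsilon)s$. Then $\vartheta\le(n+1)\varepsilon$ on $[\rho,s']$. At most four applications of (3.4) give $a(s')\le2a(\rho)$. By (3.2),

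$$a(s')b(s')\le16\,a(\rho)b(\rho)+o(\rho^2)\le17\eta\rho^2.$$

Lemma 3.3 now gives $\vartheta(s)\le C_\varepsilon\sqrt\eta<\varepsilon$. Since $\vartheta$ is continuous, we can reach $s=8\rho$. The same display then gives $\Psi(8\rho)\le17\eta/64$.

Steps 2 and 3 show that $\vartheta(r)<\varepsilon$ for all small $r$. Hence $\vartheta(r)\to0$, and $[u]_{r/2}/[u]_r\to1$ by Lemma 3.4.

Thus $A$ has density one at every point of $\Sigma$. It also has density one at every point of $A$, because $u$ is upper semicontinuous and is the limit of its averages. All other points of $\Omega$ belong to $U$. This proves the first assertion.

Finally, let $x\in\Sigma$ and $\alpha>0$. We have shown that $[u]_r/r^\alpha\to+\infty$, while $[u]_r\le C\int_0^rs^{1-n}\nu(B(x,s))\,ds$. Therefore

$$\limsup_{s\to0}\frac{\nu(B(x,s))}{s^{n-2+\alpha}}=+\infty.$$

Since $\nu$ is a Radon measure, the usual density estimate gives $\mathcal H^{n-2+\alpha}(\Sigma)=0$. □

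## 4. The Classical Region

We now describe the solution in $U$, which by Theorem 3.1 contains the essential boundary of $A$ in $\Omega$.

**Theorem 4.1.** *The function $u$ is locally Lipschitz in $U$. The set $A\cap U$ is open, and $\partial A\cap U$ is the essential boundary of $A$ in $\Omega$.*

*Suppose in addition that $M=|\Omega|$ and that $Q\ge\kappa$ is Hölder continuous. Then $\partial A\cap U$ is locally a $C^{1,\alpha}$ hypersurface outside a relatively closed set. This set is empty if $n\le4$, and has dimension at most $n-5$ otherwise.*

We work in a ball compactly contained in $U$, and constants may now depend on this ball. In it the ratio $\phi=q/u$ lies between two positive constants on $A$. Put $\gamma=1/(n+2)$. By Nash's inequality and (H1), every nonnegative $\delta\in H^1_0(\Omega)$ satisfies

$$\int|D\delta|^2dx\le e=\int f\delta\,dx\quad\Longrightarrow\quad\|\delta\|_2\le Ce^{1/2+\gamma}.\tag{4.1}$$

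**Lemma 4.2.** *Let $r$ be small, let $q\ge tu$ in $B_{2r}$ with $c\le t\le C_0$, and let $0\le w\in H^1_0(B_r)$. Put $W=\{w>0\}\setminus A$. Then*

$$\int\big(|Du|^2-|D(u+w)|^2+2fw\big)\,dx\le\frac1t\int_W(Q_++Cr^{1/2})\,dx.\tag{4.2}$$

*Proof.* Apply Remark 1.4 with $D=\{w>0\}$, and put $e=\mathcal E_{\mu'}(\delta)$. Since $\mu(A\cap U)=0$, we have $\mathcal E_{\mu'}(\delta,u)=0$. Hence $e=\int f\delta\,dx$. As $v$ minimizes $\mathcal E_{\mu'}(\psi)-2\int f\psi\,dx$, the left side of (4.2) is at most $e$.

Let $\zeta$ be a cut-off function between $B_r$ and $B_{2r}$. Then

$$e=\mathcal E_{\mu'}(\delta,\zeta\delta)=\int\zeta\delta\,d\nu\le C\nu(B_{2r}).$$

This is uniformly small, because $\nu$ has no atoms.

Applying (1.1) to $q-t'u$ and letting $t'\uparrow t$, we get $\nu_q\ge t(\Delta u+f1_A)$ in $B_{2r}$. So (1.4) gives $\int g\delta\,dx\ge te-C\int_W\delta\,dx$. By (1.2) and (4.1),

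$$te\le\int_WQ_+\,dx+Ce^\gamma(|W|+e).$$

It follows first that $e\le C|W|\le Cr^n$. Then (4.2) follows, since $n\gamma\ge1/2$. □

*Proof of Theorem 4.1.*

*Step 1: Lipschitz and density estimates.* We argue as in [2]. Let $h$ solve $-\Delta h=f$ in $B_r$, with $h=u$ on $\partial B_r$. By (4.2),

$$\int_{B_r}|D(h-u)|^2dx\le C|B_r\setminus A|.\tag{4.3}$$

Since $-\Delta(h-u)=\nu$ in $B_r$, this gives $\nu(B_{r/2})\le Cr^{n-1}$ for all small balls. Hence $u$ is continuous, $A\cap U$ is open, and $-\Delta u=f$, $-\Delta q=g$ there. At zeros of $u$ we get $[u]_r\le Cr$. Interior gradient estimates then give the Lipschitz bound.

Let $B_r$ be centred on $\partial A$. Remark 2.4 and the Lipschitz bound give $|A\cap B_r|\ge cr^n$. Remark 2.4 also gives $[u]_r\ge cr$, so $h\ge cr$ in $B_{r/2}$. On the other hand $u\le C\lambda r$ in $B_{\lambda r}$. Poincaré's inequality and (4.3) yield

$$|B_r\setminus A|\ge cr^n.\tag{4.4}$$

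With Theorem 3.1, this proves the first part of the statement.

*Step 2: $\phi$ is Hölder continuous.* Let $B_r$ be centred on $\partial A$. Let $2\sigma$ be the oscillation of $\phi$ on $A\cap B_{r/4}$, let $N$ be the midpoint of its range there, and put $p=q-Nu$. By Remark 2.4, Lemma 2.3 applies to $p$ and $-p$, and gives

$$\sigma\le Cr^{-1}\min\{[p^+]_r,[p^-]_r\}+Cr.$$

Let $R=r^{2/3}$. If the minimum is at most $2C_1R^2$, then $\sigma\le Cr^{1/3}$. Otherwise we apply Lemma 1.5 to $p^+$ and $p^-$, which both vanish outside $A$. Using $F(\alpha)\ge2(1-\alpha)$, estimate (4.4), and $|p|\le CR$ in $B_R$, we get

$$[p^+]_r[p^-]_r\le CR^2(r/R)^{2+\beta}$$

for some $\beta>0$. In both cases $\sigma\le Cr^\alpha$, for a fixed $\alpha>0$.

At a point of $A$ at small distance $d$ from $\partial A$, Remark 2.4 and Harnack's inequality give $u\ge cd$. Interior estimates for $q-Nu$ then give $|D\phi|\le Cd^{\alpha-1}$. Hence $\phi$ is Hölder continuous on $A$, up to the boundary.

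*Step 3: almost minimality.* Under the additional assumptions we use $Q_\pm=Q$. Extend $Q/\phi$ to a positive Hölder continuous function $\Lambda$, and reduce $\alpha\le1/2$ if necessary. For a small ball $B_r$ meeting $A$, put

$$\mathcal G(v)=\int_{B_r}\big(|Dv|^2+\Lambda1_{\{v>0\}}\big)\,dx.$$

Let $v\ge0$ satisfy $v-u\in H^1_0(B_r)$ and $\mathcal G(v)\le\mathcal G(u)$. Note that $\mathcal G(u)\le Cr^n$. Lemma 4.2, with $w=(v-u)^+$ and $t=\inf_{A\cap B_{2r}}\phi$, gives

$$\mathcal G(u\vee v)\ge(1-Cr^\alpha)\mathcal G(u).$$

Next let $w=(u-v)^+\in X_\mu$ and $E=A\cap B_r\cap\{v=0\}$. Lemma 2.2, with $t=\sup_{A\cap B_r}\phi$, and (4.1) give $\int_E\Lambda\,dx\le(1+Cr^\alpha)\int|Dw|^2dx$. Also $\int fw\,dx\le Cr|A\cap B_r|^{1/2}\|Dw\|_2\le Cr\,\mathcal G(u)$. Therefore

$$\mathcal G(u\wedge v)-\mathcal G(u)=\int(|Dw|^2-2fw)\,dx-\int_E\Lambda\,dx\ge-Cr^\alpha\mathcal G(u).$$

Since $\mathcal G(u\vee v)+\mathcal G(u\wedge v)=\mathcal G(u)+\mathcal G(v)$, we conclude that

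$$\mathcal G(u)\le(1+Cr^\alpha)\mathcal G(v).$$

This inequality is trivial if $B_r\cap A=\emptyset$ or $\mathcal G(v)>\mathcal G(u)$. So $u$ is locally an almost minimizer of the Alt–Caffarelli functional with a positive Hölder coefficient. By Theorems 7.1 and 8.1 of [11], together with [14], the free boundary of such a function is $C^{1,\alpha}$ outside a closed set, which is empty for $n\le4$ and has dimension at most $n-5$ otherwise. □

## 5. Examples

In this section balls are centred at the origin unless a centre is indicated. Let $\Omega=B_3$, $f=1$ and $M=|\Omega|$. Given a nonnegative $m\in L^1(\Omega)$ supported in $B_{1/4}$, put

$$\mu=m\,dx+\mu_{B_2},\qquad u=R_\mu1,\qquad\nu=\Delta u+1.$$

Then $A_\mu=B_2$ up to a set of capacity zero.

**Lemma 5.1.** *Suppose that*

$$|B_1\cap\{v=0\}|\le C\|u-v\|_2^2\qquad\text{for all }v\in\mathcal K.\tag{5.1}$$

*Then $\mu$ is the unique solution of (0.1) for an integrand $j$ which is quadratic and strictly convex in $s$, and which satisfies (H2) and (H3).*

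*Proof.* Let $\chi$ be smooth, with $0\le\chi\le1$, $\chi=0$ near $\overline B_{1/4}$, and $\chi=1$ outside $B_{1/2}$. Put $p=\chi u$. Define $h=-\Delta p$ in $B_1$ and $h=1$ elsewhere, and let

$$j(x,s)=\Lambda\big(s^2-(2u(x)+h(x))s\big)+Q(x).$$

Here $Q=1$ in $B_2$ and $Q=Q_1$ elsewhere, and $\Lambda,Q_1\ge1$ are constants to be chosen.

We have $\nu=mu\,dx+\nu'$, where $\nu'=\Delta p+h$ is the sum of a surface measure with bounded density on $\partial B_2$ and of Lebesgue measure on $\Omega\setminus B_2$. For $v\in\mathcal K$ put

$$w=u-v,\qquad S=\int p\,d(\Delta v+1)\ge0,\qquad P=\int v\,d\nu',$$

$$Z=B_2\cap\{v=0\},\qquad E=\{v>0\}\setminus B_2.$$

Since $\int p\,d\nu=0$, integration by parts gives $\int hw\,dx=S-P$. Hence

$$\overline J(v)-\overline J(u)=\Lambda(\|w\|_2^2+S-P)+Q_1|E|-|Z|.$$

Let $\zeta$ be a cut-off function equal to $0$ on $B_{1/2}$ and to $1$ outside $B_1$. Test the identity $-\Delta w=(\Delta v+1)-\nu$ with $\zeta^2w^\pm$. Since $\zeta^2w^+\le p$, we find

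$$\|D(\zeta w^+)\|_2^2\le C\|w\|_2^2+S,\qquad\|D(\zeta w^-)\|_2^2\le C\|w\|_2^2+P.$$

On $Z\setminus B_1$ we have $w^+=u\ge c\operatorname{dist}(\cdot,\partial B_2)$. Hardy's inequality in $B_2$ and (5.1) give $|Z|\le C(\|w\|_2^2+S)$.

Integrating along rays, we get

$$P\le C\int_{\Omega\setminus B_2}|Dv|\,dx\le C|E|^{1/2}(\|w\|_2^2+P)^{1/2},$$

so that $P\le\frac12\|w\|_2^2+C|E|$. Consequently

$$\overline J(v)-\overline J(u)\ge(\Lambda/2-C)(\|w\|_2^2+S)+(Q_1-C\Lambda)|E|.$$

The constants $C$ do not depend on $\Lambda$ or $Q_1$. We choose first $\Lambda$ and then $Q_1$ large. □

**Example 5.2.** If $m$ is bounded, then $u\ge c$ in $B_1$ and (5.1) is obvious. So in every dimension there are unique solutions of (0.1) in which all three phases have positive volume.

**Counterexample 5.3.** Let $n\in\{2,3,4\}$. Write $x=(x',x'')$ with $x'\in\mathbf R^2$, and let $\rho=10^{-4}$. In $B_{2\rho}$ put

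$$\ell=\log\frac1{|x'|},\qquad W=(\log\ell)^{-1/2},\qquad m_0=\frac1{|x'|^2\ell^2}\Big(\frac1{2\log\ell}+\frac3{4\log^2\ell}\Big).$$

Then $W\in H^1(B_{2\rho})$, $\Delta W=m_0W$, and $0<m_0\le|x'|^{-2}\ell^{-2}$. Take $m=m_01_{B_\rho}$. Since $\nu=mu\,dx$ in $B_2$, we have

$$\nu(B(y,s))\le\frac{Cs^{n-2}}{|\log s|}\qquad\text{for }y\in B_1,\ s\le\tfrac12.\tag{5.2}$$

*The zeros of $u$.* The function $W$ is a subsolution for $-\Delta+m$ in $B_{2\rho}$, and $u\ge c$ in $\overline B_1\setminus B_{2\rho}$. Hence $u\ge cW$ in $B_{2\rho}$.

Now let $B(y,s)\subseteq B_\rho$ with $y'=0$. The function $K_1(W-|x'|^2)+K_2|x-y|^2$ dominates $u$ on $\partial B(y,s)$ if $K_2$ is large. Applying $-\Delta+m$ to it gives at least $3K_1-2nK_2$, which exceeds $1$ if $K_1$ is large. It therefore dominates $u$ in $B(y,s)$, and so $u(y)=0$.

Thus $u$ vanishes on the $(n-2)$-dimensional disc $T=B_\rho\cap\{x'=0\}$. Every neighbourhood of a point of $T$ contains perforations.

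*Proof of (5.1).* Let $v\in\mathcal K$, $w=u-v$, and $\eta=\|w\|_2$. We may assume that $\eta>0$ is small. Since $\Delta w\le\nu$, for every $k>0$ and every ball with $B(y,2s)\subseteq B_2$ we have

$$k^2|B(y,s)\cap\{w>k\}|\le Cs^n\Big(s^{-n}\int_{B(y,2s)}|w|\,dx+s^{2-n}\nu(B(y,2s))\Big)^2.\tag{5.3}$$

To see this, scale to $s=1$. Testing with a cut-off function bounds the total variation of $\Delta w$ on $B(y,3/2)$ by a multiple of the quantity in parentheses. In that ball, $w$ is the sum of the corresponding Newtonian or logarithmic potential and a harmonic function. The kernel is locally in weak $L^2$ because $n\le4$, and (5.3) follows.

Let $\sigma_0=1/|\log\eta|$ and $\sigma_0<\sigma<k$. For a.e. $y\in B_1\cap\{w>k\}$, let $s_y$ be the largest radius for which the mean of $|w|$ on $B(y,s_y)$ equals $\sigma$. Then $\sigma^2|B(y,s_y)|\le\eta^2$, so $10s_y\le\eta^{1/n}$. By (5.2), the quantity in parentheses in (5.3) is at most $C\sigma$ for $s=5s_y$. Vitali's covering lemma gives

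$$k^2|B_1\cap\{w>k\}|\le C\sigma^2|\{w^*\ge\sigma\}|,$$

where $w^*$ is the uncentred maximal function of $w$. Integrating with respect to $d\sigma/\sigma$ and using the maximal theorem, we obtain

$$k^2\log(k/\sigma_0)\,|B_1\cap\{w>k\}|\le C\eta^2.$$

Choose $k=c(\log|\log\eta|)^{-1/2}$, with $c$ so small that $u>k$ in $B_1\cap\{|x'|\ge\eta\}$. Then $k^2\log(k/\sigma_0)$ is bounded away from zero for small $\eta$. Hence

$$|B_1\cap\{v=0\}|\le|B_1\cap\{|x'|<\eta\}|+|B_1\cap\{w>k\}|\le C\eta^2,$$

which is (5.1).

By Lemma 5.1, $\mu$ is the unique solution of a problem satisfying (H1)–(H3). Its exceptional set contains $T$, and its state is not bounded away from zero on the perforated phase. So the restriction $n\ge5$ in Theorem 2.1 is necessary, and the bound $n-2$ in Theorem 3.1 is attained for $n=2,3,4$.

## References

[1] N. E. AGUILERA, L. A. CAFFARELLI & J. SPRUCK: *An optimization problem in heat conduction.* Ann. Scuola Norm. Sup. Pisa Cl. Sci., **14** (1987), 355–387.

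[2] H. W. ALT & L. A. CAFFARELLI: *Existence and regularity for a minimum problem with free boundary.* J. Reine Angew. Math., **325** (1981), 105–144.

[3] D. BUCUR: *Minimization of the k-th eigenvalue of the Dirichlet Laplacian.* Arch. Rational Mech. Anal., **206** (2012), 1073–1083.

[4] G. BUTTAZZO & G. DAL MASO: *Shape optimization for Dirichlet problems: relaxed formulation and optimality conditions.* Appl. Math. Optim., **23** (1991), 17–49.

[5] G. BUTTAZZO, G. DAL MASO, A. GARRONI & A. MALUSA: *On the relaxed formulation of some shape optimization problems.* Adv. Math. Sci. Appl., **7** (1997), 1–24.

[6] G. BUTTAZZO, F. P. MAIALE, D. MAZZOLENI, G. TORTONE & B. VELICHKOV: *Regularity of the optimal sets for a class of integral shape functionals.* arXiv:2212.09118.

[7] G. BUTTAZZO, F. P. MAIALE & B. VELICHKOV: *Shape optimization problems in control form.* arXiv:2105.03711.

[8] G. BUTTAZZO & B. VELICHKOV: *A shape optimal control problem and its probabilistic counterpart.* arXiv:1704.06490.

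[9] M. CHIPOT & G. DAL MASO: *Relaxed shape optimization: the case of nonnegative data for the Dirichlet problem.* Adv. Math. Sci. Appl., **1** (1992), 47–81.

[10] G. DAL MASO & A. GARRONI: *New results on the asymptotic behaviour of Dirichlet problems in perforated domains.* Math. Models Methods Appl. Sci., **4** (1994), 373–407.

[11] G. DAVID, M. ENGELSTEIN & T. TORO: *Free boundary regularity for almost-minimizers.* Adv. Math., **350** (2019), 1109–1192.

[12] E. B. DAVIES & B. SIMON: *Ultracontractivity and the heat kernel for Schrödinger operators and Dirichlet Laplacians.* J. Funct. Anal., **59** (1984), 335–395.

[13] S. FRIEDLAND & W. K. HAYMAN: *Eigenvalue inequalities for the Dirichlet problem on spheres and the growth of subharmonic functions.* Comment. Math. Helv., **51** (1976), 133–161.

[14] D. JERISON & O. SAVIN: *Some remarks on stability of cones for the one-phase free boundary problem.* Geom. Funct. Anal., **25** (2015), 1240–1257.

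[15] F. P. MAIALE, G. TORTONE & B. VELICHKOV: *The boundary Harnack principle on optimal domains.* Ann. Scuola Norm. Sup. Pisa Cl. Sci., **25** (2024).
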